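# A Short Proof of the Two-Step Lasso Rates under Score Domination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ahrens and Bhattacharjee state convergence rates for a Lasso version of two-stage least squares under approximate sparsity and restricted eigenvalue conditions. This note obtains their prediction rate, their $\ell_1$-rate and the underlying first-step rate from one elementary inequality, and lowers the sparsity factor in the prediction rate from $s_2^2$ to $s_2^{3/2}$. Like the original proof, ours needs the penalties to dominate the scores and, for the $\ell_1$-rate, the two penalty levels to be of the same order. The printed theorem omits these requirements, and two examples show that it fails without them. Under moment conditions and a growth restriction on first-step sparsity, we also verify domination without moderate deviation theory.

**Keywords:** Lasso; instrumental variables; restricted eigenvalue; penalty level

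**JEL classifications:** C13; C26; C55

## 1. Introduction

This note gives a short, self-contained proof of the main result of Ahrens and Bhattacharjee [1, Theorem 1], under the conditions that their proof uses. Their estimator runs the Lasso [2] twice: once to predict the endogenous regressors from the instruments, and once to regress the outcome on these predictions. They use it to estimate an unknown spatial weights matrix.

The proof in [1] has several layers. It imports the first-step rate from Belloni *et al.* [3], who rely on the moderate deviation theorem of Jing *et al.* [4]. It then follows [3] and Bickel *et al.* [5] in giving one argument for the prediction error and another for the $\ell_1$-error. Each argument splits into two cases, and each uses its own weighted restricted eigenvalue. Lin *et al.* [6], Zhu [7] and Gold *et al.* [8] study closely related estimators, but with Gaussian or sub-Gaussian errors and other penalty levels. For example, [7, Lemma 3.1] requires the second penalty to dominate the first-step estimation error as well as the noise.

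We absorb the noise into the slopes of the penalty and write the restricted eigenvalue condition as an inequality that holds for every vector. One comparison of objective values then bounds both errors at once. The comparison is deterministic, so it serves both steps. No imported Lasso rate and no weighted restricted eigenvalue is needed.

The ingredients have precedents. The all-vector form of the design condition appears in Juditsky and Nemirovski [9] and de Castro [10]. Our Lemma 1 adapts the proof of [10, Theorem 2.1] to penalty loadings and a misspecified mean. Treating the first-step error as an additional approximation error is the idea of [1]. The exponential bound with which we replace [4] is the one behind Corollary 2.2 of Fan *et al.* [11].

We do not prove the theorem of [1] word for word, because in that form it is false. Its proof asserts, without verification, that the second penalty dominates the second-step score. For the $\ell_1$-rate it also uses a lower bound on that penalty. Neither follows from the listed assumptions. We state both requirements, in slightly weaker form, and show that neither can be dropped.

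Section 2 states the theorem, and Appendix A.1 contains its entire proof. Section 3, with proofs in Appendices A.2 and A.3, examines the two requirements. Section 4 concludes.

**Notation.** For $v,w\in\mathbb R^T$, put $\langle v,w\rangle=v'w/T$ and $\|v\|_T=\langle v,v\rangle^{1/2}$, and let $v\circ w$ be the entrywise product. The $k$th column of a matrix $M$ is $M_k$. The vector $\delta_\Omega$ agrees with $\delta$ on $\Omega$ and vanishes on the complement $\bar\Omega$. The symbols $\lesssim$ and $\lesssim_{\mathrm P}$ stand for $O(\cdot)$ and $O_{\mathrm P}(\cdot)$ as $T\to\infty$, and "w.p.a.1" means "with probability approaching one". All $o_{\mathrm P}(1)$ terms are uniform in the indices shown. Dimensions and parameters are non-random and may depend on $T$.

## 2. Two-Step Lasso Estimator

The model is

$$
y=X\beta^\star+e,\qquad X_j=X_j^\star+u_j,\qquad X_j^\star=Z\pi_j^\star,\qquad j=1,\dots,p,
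\tag{2.1}
$$

where $Z$ is a $T\times L$ matrix of instruments with rows $z_t'$ and $L\ge p$. Observations are independent across $t$, and $\mathrm E[e_t|z_t]=\mathrm E[u_{tj}|z_t]=0$. The first $\bar p\ge1$ regressors are endogenous. For $j>\bar p$ we have $X_j=X_j^\star=Z_j$. The reduced form is

$$
y=X^\star\beta^\star+\varepsilon,\qquad \varepsilon=e+\sum_j\beta_j^\star u_j .
$$

Fix $c>1$. Let $\alpha\in(0,1)$ be bounded away from one, with $\log(1/\alpha)\lesssim\log\max(L\bar p,T)$. The penalty levels of [1] are $\lambda_i=2cT\mu_i$, where

$$
\mu_1=\frac{\Phi^{-1}(1-\alpha/(2L\bar p))}{\sqrt T},\qquad
\mu_2=\frac{\Phi^{-1}(1-\alpha/(2p))}{\sqrt T}
$$

and $\Phi$ is the standard normal distribution function. Since $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$,

$$
T^{-1/2}\lesssim\mu_2\le\mu_1\lesssim\rho:=\sqrt{\frac{\log\max(L\bar p,T)}{T}} .
\tag{2.2}
$$

Each coefficient has a penalty loading $\hat\gamma$, which estimates an optimal loading $\gamma$ given below. As in [1], we maintain that w.p.a.1 all optimal loadings lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. The loadings are *asymptotically valid* if, for a constant $\nu\ge1$,

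$$
(1-o_{\mathrm P}(1))\,\gamma\le\hat\gamma\le(\nu+o_{\mathrm P}(1))\,\gamma .
$$

**Definition 1.** *Fix constants $\kappa>0$ and*

$$
C>\frac{(c+1)\nu\gamma_+}{(c-1)\gamma_-}.
\tag{2.3}
$$

*A matrix $M$ satisfies the restricted eigenvalue condition $\mathrm{RE}(\Omega,s)$ if $\kappa\|\delta_\Omega\|_1\le\sqrt s\,\|M\delta\|_T$ whenever $\|\delta_{\bar\Omega}\|_1\le C\|\delta_\Omega\|_1$.*

Here $s$ is the sparsity index, as in the proof in [1]. That paper leaves $C$ unspecified. To guarantee the weighted condition used in its (A.9) from the bounds $\gamma_\pm$, one takes $C$ at least twice the right-hand side of (2.3).

### 2.1. First-Step Estimation

For $j\le\bar p$, let

$$
\hat\pi_j\in\arg\min_\pi\ \tfrac12\|X_j-Z\pi\|_T^2+c\mu_1\sum_l\hat\gamma_{1j,l}|\pi_l|,\qquad \hat X_j=Z\hat\pi_j .
$$

The objective is half of that in [1]. The optimal loadings are $\gamma_{1j,l}=\|Z_l\circ u_j\|_T$. For $j>\bar p$, set $\hat X_j=X_j$.

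**Assumption 2.1.** *There are vectors $\pi_j^0$, $j\le\bar p$, each with at most $s_1\ge1$ non-zero entries, such that $\max_j\|X_j^\star-Z\pi_j^0\|_T\lesssim_{\mathrm P}\sqrt{s_1/T}$. W.p.a.1, $Z$ satisfies $\mathrm{RE}(\operatorname{supp}\pi_j^0,s_1)$ for all $j\le\bar p$.*

We say that the first penalty *dominates the score* if

$$
|\langle Z_l,u_j\rangle|\le\mu_1\big(\hat\gamma_{1j,l}+o_{\mathrm P}(1)\big),\qquad l\le L,\ j\le\bar p .
\tag{2.4}
$$

Without the $o_{\mathrm P}(1)$ allowance, this is the event (2.3) of [1].

### 2.2. Second-Step Estimation

The two-step estimator is any

$$
\hat\beta\in\arg\min_\beta\ \tfrac12\|y-\hat X\beta\|_T^2+c\mu_2\sum_j\hat\gamma_{2,j}|\beta_j| .
$$

The optimal loadings are not displayed in [1]. By analogy with the first step, we take $\gamma_{2,j}=\|\hat X_j\circ\varepsilon\|_T$. Theorem 1 uses only their bounds $\gamma_\pm$.

**Assumption 2.2.** *There is a vector $\beta^0$ with $s_2$ non-zero entries such that $\|X^\star(\beta^\star-\beta^0)\|_T\lesssim_{\mathrm P}\sqrt{s_2/T}$ and $\|\beta^0\|_2\lesssim s_2$. W.p.a.1, $\hat X$ satisfies $\mathrm{RE}(\operatorname{supp}\beta^0,s_2)$.*

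The second penalty dominates the score if

$$
|\langle\hat X_j,\varepsilon\rangle|\le\mu_2\big(\hat\gamma_{2,j}+o_{\mathrm P}(1)\big),\qquad j\le p .
\tag{2.5}
$$

Without the allowance, this is the inequality asserted in step (iii) of (A.4) in [1].

**Theorem 1.** *In model (2.1), let Assumptions 2.1 and 2.2 hold, let the loadings be asymptotically valid, and let the penalties dominate the scores as in (2.4) and (2.5). Then*

$$
\|\hat X\hat\beta-X^\star\beta^\star\|_T\lesssim_{\mathrm P}s_2^{3/2}\sqrt{s_1}\,\rho,
\qquad
\|\hat\beta-\beta^0\|_1\lesssim_{\mathrm P}s_1s_2^3\,\frac{\lambda_1}{\lambda_2}\,\rho .
$$

*In particular, if $s_1$ and $s_2$ are bounded and $\lambda_1\lesssim\lambda_2$, then $\|\hat\beta-\beta^0\|_1\lesssim_{\mathrm P}\rho$.*

The first bound implies the rate $s_2^2\sqrt{s_1}\,\rho$ of [1], and the last bound is the $\ell_1$-rate of [1]. The final step of the original proof bounds $T/\lambda_2$ by a multiple of $1/\rho$, which by (2.2) implies our condition $\lambda_1\lesssim\lambda_2$. The rank condition of [1] is not needed.

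## 3. The Penalty Levels

### 3.1. Sufficient Conditions for Domination

For (2.4), the proof in [1] cites [3], where moment conditions are imposed and the logarithm of the number of instruments is $o(T^{1/3})$. That result does not cover (2.5), since $\hat X$ is computed from errors that are correlated with $\varepsilon$. We verify both conditions directly.

Call an array $\{W_{tk}\}$ *regular* if

$$
\rho\,\max_k\frac1T\sum_t\mathrm E|W_{tk}|^3\to0
\qquad\text{and}\qquad
\max_k\frac1T\sum_tW_{tk}^2\lesssim_{\mathrm P}1 .
$$

With bounded third moments, the first requirement holds as soon as $\log(L\bar p)=o(T)$. For $j>\bar p$, let $\pi_j^0=\hat\pi_j$ be the $j$th unit vector.

**Proposition 1.** *Let $\alpha\to0$, let the loadings be asymptotically valid, and let $\{z_{tl}u_{tj}\}$ be regular.*

*(a) Condition (2.4) holds.*

*(b) Suppose also that Assumption 2.1 holds, that $\{z_{tl}\varepsilon_t\}$ and $\{z_t'\pi_j^0\,\varepsilon_t\}$ are regular, that $\sum_t\mathrm E\varepsilon_t^4\lesssim T$, and that*

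$$
s_1\log\max(L\bar p,T)=o(\sqrt T).
\tag{3.1}
$$

*Then (2.5) holds.*

Condition (3.1) corresponds to the growth condition under which [3] conducts inference with Lasso-fitted instruments.

With the choice $\alpha=\min(1/T,0.05)$ used in [1], we have $\lambda_1\lesssim\lambda_2$ whenever $L$ grows at most polynomially in $\max(p,T)$. In the spatial application of [1] the dimensions are fixed, so both (3.1) and $\lambda_1\lesssim\lambda_2$ are automatic.

### 3.2. Two Counterexamples

**Proposition 2.** *There are exactly sparse models that satisfy Assumptions 2.1–2.5 of [1], with the penalty levels above and the optimal loadings, and behave as follows.*

*(a) In the first, $s_2=1$ and $\sqrt{s_1}\,\rho\to0$, but $\|\hat X\hat\beta-X^\star\beta^\star\|_T\to_{\mathrm P}1$. Here $s_1$ may be any integer sequence with $\sqrt{T\log T}=o(s_1)$ and $s_1=o(T/\log T)$.*

*(b) In the second, $s_1=3$, $s_2=1$ and (2.4)–(2.5) hold, but $\|\hat\beta-\beta^0\|_1/\rho\to_{\mathrm P}\infty$.*

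In (a), the fitted regressors jointly contain almost all of the noise, and the second step fits it. Thus (2.5) cannot be dropped, and the exponent $1/2$ in (3.1) cannot be raised. In (b), a small second penalty lets two nearly collinear regressors fit the first-step shrinkage bias. Thus $\lambda_1\lesssim\lambda_2$ cannot be dropped.

## 4. Conclusions

Under approximate sparsity, restricted eigenvalues, valid loadings and score domination, one deterministic inequality controls both steps of the two-step Lasso. It yields the prediction rate of [1] with a smaller sparsity factor. When the penalty levels are comparable and sparsity is bounded, it also yields the $\ell_1$-rate. We have not addressed the post-Lasso variants, and, like the original theorem, we take validity of the loadings as a hypothesis.

## A. Appendix

### A.1. Proof of Theorem 1

**Setting.** Both steps are instances of the following deterministic problem, in which $d$ is an approximation error and $\xi$ is noise.

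**Lemma 1.** *Let $v=Mb^0+d+\xi$, and let $\hat b$ minimize $\frac12\|v-Mb\|_T^2+\sum_kw_k|b_k|$. Suppose that $M$ satisfies $\mathrm{RE}(\Omega,s)$ with $\Omega=\operatorname{supp}b^0$, and that for all $k$ and both signs*

$$
a\mu\le w_k\pm\langle M_k,\xi\rangle\le A\mu,
\tag{A.1}
$$

*where $\mu,a,A>0$ and $\eta:=(aC-A)/(1+C)>0$. Put $\delta=\hat b-b^0$ and $D=\|d\|_T+(a+A)\mu\sqrt s/\kappa$. Then*

$$
\tfrac12\|M\delta\|_T^2+\eta\mu\|\delta\|_1\le D\|M\delta\|_T .
\tag{A.2}
$$

*Consequently, $\|M\delta\|_T\le2D$, $\|M\delta-d\|_T\le3D$ and $\|\delta\|_1\le D^2/(2\eta\mu)$.*

*Proof.* Up to a constant, the objective equals

$$
\tfrac12\|M(b-b^0)\|_T^2-\langle d,M(b-b^0)\rangle+\sum_k\phi_k(b_k),
\qquad \phi_k(x)=w_k|x|-\langle M_k,\xi\rangle x .
$$

By (A.1), $\phi_k$ is $A\mu$-Lipschitz and $\phi_k(x)-\phi_k(0)\ge a\mu|x|$. Comparing $\hat b$ with $b^0$ therefore gives

$$
\tfrac12\|M\delta\|_T^2-\|d\|_T\|M\delta\|_T
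\le A\mu\|\delta_\Omega\|_1-a\mu\|\delta_{\bar\Omega}\|_1
=(a+A)\mu\|\delta_\Omega\|_1-a\mu\|\delta\|_1 .
$$

Every vector $\delta$ satisfies

$$
\|\delta_\Omega\|_1\le\frac{\sqrt s}{\kappa}\|M\delta\|_T+\frac{\|\delta\|_1}{1+C},
$$

since the first term suffices on the cone of Definition 1 and the second suffices off it. Substitution gives (A.2). The consequences follow from $\|d\|_T\le D$ and $Dx-x^2/2\le D^2/2$. ∎

By (2.3), we can fix $0<a<(c-1)\gamma_-$ and $A>(c+1)\nu\gamma_+$ with $aC>A$. Validity of the loadings and (2.4)–(2.5) imply that, w.p.a.1, (A.1) holds in all $\bar p+1$ regressions at once, with $\mu=\mu_i$ and $w_k=c\mu_i\hat\gamma_k$ in step $i$.

**First step.** Apply the lemma with $M=Z$, $b^0=\pi_j^0$, $\xi=u_j$ and $d=X_j^\star-Z\pi_j^0$. By Assumption 2.1 and (2.2), $D\lesssim_{\mathrm P}\sqrt{s_1}\,\mu_1$ uniformly in $j\le\bar p$. Since $M\delta-d=\hat X_j-X_j^\star$,

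$$
\max_j\|\hat X_j-X_j^\star\|_T\lesssim_{\mathrm P}\sqrt{s_1}\,\mu_1,
\qquad
\max_j\|\hat\pi_j-\pi_j^0\|_1\lesssim_{\mathrm P}s_1\mu_1 .
\tag{A.3}
$$

For $j>\bar p$ both errors are zero.

**Second step.** Apply the lemma with $M=\hat X$, $b^0=\beta^0$, $\xi=\varepsilon$ and $d=X^\star\beta^\star-\hat X\beta^0$. We have $\|\beta^0\|_1\le\sqrt{s_2}\,\|\beta^0\|_2\lesssim s_2^{3/2}$, so

$$
\|d\|_T\le\|X^\star(\beta^\star-\beta^0)\|_T+\|\beta^0\|_1\max_j\|\hat X_j-X_j^\star\|_T
\lesssim_{\mathrm P}s_2^{3/2}\sqrt{s_1}\,\mu_1 .
$$

As $\mu_2\le\mu_1$, the same bound holds for $D$. Hence

$$
\|\hat X\hat\beta-X^\star\beta^\star\|_T\le3D\lesssim_{\mathrm P}s_2^{3/2}\sqrt{s_1}\,\mu_1,
\qquad
\|\hat\beta-\beta^0\|_1\le\frac{D^2}{2\eta\mu_2}\lesssim_{\mathrm P}s_1s_2^3\,\frac{\mu_1^2}{\mu_2}.
$$

The theorem follows because $\mu_1\lesssim\rho$ and $\mu_1/\mu_2=\lambda_1/\lambda_2$. ∎

### A.2. Proof of Proposition 1

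**Lemma 2.** *Let $\alpha\to0$, and let $(N,\mu)$ be $(L\bar p,\mu_1)$ or $(p,\mu_2)$. Let $\{W_{tk}\}$ be a regular array with at most $N$ columns, centred and independent across $t$. Put $\bar W_k=T^{-1}\sum_tW_{tk}$ and $\sigma_k=(T^{-1}\sum_tW_{tk}^2)^{1/2}$. Then $|\bar W_k|\le\mu(\sigma_k+o_{\mathrm P}(1))$.*

*Proof.* For all real $x$,

$$
\psi(x):=e^{x-x^2/2}\le1+x+|x|^3 .
$$

For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$. For $x<0$ it follows from Taylor's formula, since there $\psi''(x)=|x|(|x|+2)\psi(x)\le2|x|$.

Let $K=\max_kT^{-1}\sum_t\mathrm E|W_{tk}|^3$. By independence, for every real $\theta$,

$$
\mathrm E\exp\big\{T(\theta\bar W_k-\theta^2\sigma_k^2/2)\big\}\le\exp\{TK|\theta|^3\}.
$$

Fix $\omega>0$ and take $\theta=\pm\mu/\omega$. By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have, for all $k$,

$$
\frac{|\bar W_k|}{\mu}
\le\frac{\sigma_k^2}{2\omega}+\frac{\omega\log(2N/\alpha)}{T\mu^2}+\frac{K\mu}{\omega^2}
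=\sigma_k+\frac{(\sigma_k-\omega)^2}{2\omega}+o(1).
$$

The equality uses $K\mu\to0$ and the Gaussian quantile relation $T\mu^2\sim2\log(2N/\alpha)$.

Now fix $\epsilon>0$ and an integer $m$, and use this bound for $\omega=\epsilon,2\epsilon,\dots,m\epsilon$. If $\sigma_k\le m\epsilon$, one of these values makes $(\sigma_k-\omega)^2/(2\omega)\le\epsilon/2$. Thus, for large $T$,

$$
\mathrm P\Big(\max_k\big(|\bar W_k|/\mu-\sigma_k\big)>\epsilon\Big)\le m\alpha+\mathrm P\Big(\max_k\sigma_k>m\epsilon\Big).
$$

Let $T\to\infty$ and then $m\to\infty$. ∎

**Part (a).** Apply Lemma 2 to $\{z_{tl}u_{tj}\}$. Validity of the loadings gives $\gamma\le\hat\gamma+o_{\mathrm P}(1)$, so (2.4) follows.

**Part (b).** By (a), the first-step bounds (A.3) hold, since their proof did not use (2.5). Write $\hat X_j=Z\pi_j^0+H_j$ with $H_j=Z(\hat\pi_j-\pi_j^0)$. By (A.3) and Assumption 2.1, $\max_j\|H_j\|_T\lesssim_{\mathrm P}\sqrt{s_1}\,\mu_1$.

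Lemma 2 gives $\max_l|\langle Z_l,\varepsilon\rangle|\lesssim_{\mathrm P}\mu_1$. The fourth moment condition gives $\max_t|\varepsilon_t|\lesssim_{\mathrm P}T^{1/4}$. Since $s_1\mu_1^2=o(T^{-1/2})$ by (3.1), Hölder's inequality yields

$$
\max_j|\langle H_j,\varepsilon\rangle|\lesssim_{\mathrm P}s_1\mu_1^2=o(\mu_2),
\qquad
\max_j\|H_j\circ\varepsilon\|_T\lesssim_{\mathrm P}T^{1/4}\sqrt{s_1}\,\mu_1=o(1).
$$

Applying Lemma 2 to $\{z_t'\pi_j^0\,\varepsilon_t\}$ and using the triangle inequality, we obtain

$$
|\langle\hat X_j,\varepsilon\rangle|
\le\mu_2\big(\|(Z\pi_j^0)\circ\varepsilon\|_T+o_{\mathrm P}(1)\big)
\le\mu_2\big(\gamma_{2,j}+o_{\mathrm P}(1)\big).
$$

Validity of the loadings now gives (2.5). ∎

### A.3. Proof of Proposition 2

**Common design.** Let $T$ run through the powers of two and set $L=T$. Let $Z$ be a Hadamard matrix, so that its entries are $\pm1$ and $\|Z\pi\|_T=\|\pi\|_2$. Then $Z$ satisfies the restricted eigenvalue condition for every $C$.

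Let $\xi$ be a vector of independent symmetric signs, and write $\xi=Zg$. Set $u_j=\xi$ for $j\le\bar p$, and choose $e$ so that $\varepsilon=-\xi$. This gives $e=-\xi$ in (a) and $e=-2\xi$ in (b), so these regressors are endogenous. Take $\pi_j^0=\pi_j^\star$ and $\beta^0=\beta^\star$. The optimal loadings equal $1$ in the first step and $\|\hat\pi_j\|_2$ in the second.

The first step soft-thresholds $\pi_j^\star+g$ at $\tau=c\mu_1$. Both $\tau$ and $\rho$ are of exact order $\sqrt{\log T/T}$. By Lemma 2, $\|g\|_\infty\le\tau$ w.p.a.1, and we work on this event. All non-zero coefficients below exceed $2\tau$ in absolute value for large $T$. Hence

$$
\hat\pi_j=\pi_j^\star+g_{\operatorname{supp}\pi_j^\star}-\tau\operatorname{sign}(\pi_j^\star),\qquad j\le\bar p .
\tag{A.4}
$$

**Part (a).** Put $\alpha=1/T$, $s=s_1$, $q=\lfloor(T-1)/s\rfloor$, $\bar p=2q$ and $p=2q+1$. Let $X_p=Z_p$, and let $\beta^\star$ be the $p$th unit vector. Choose disjoint sets $B_1,\dots,B_q\subset\{1,\dots,T\}\setminus\{p\}$ of size $s$, and choose $k_i\in B_i$. Writing $\mathbf 1_B$ for an indicator vector, set

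$$
\pi_{2i-1}^\star=s^{-1/2}\mathbf 1_{B_i},\qquad
\pi_{2i}^\star=-s^{-1/2}\mathbf 1_{B_i}+T^{-1}\mathbf 1_{\{k_i\}} .
$$

The $p$ first-step coefficient vectors are linearly independent, so the rank condition of [1] holds. The second-step loadings tend to one uniformly, because $\tau\sqrt s\to0$. The column $\hat X_p$ is orthogonal to the others, so $\|\hat X\delta\|_T\ge|\delta_p|$ for all $\delta$. This is the restricted eigenvalue condition for $\hat X$. The moment conditions of Proposition 1 also hold, since $T^{-1}\sum_t|z_t'\pi_j^0|^3\lesssim\sqrt s=o(1/\rho)$.

By (A.4), $\hat\pi_{2i-1}+\hat\pi_{2i}=2g_{B_i}+T^{-1}\mathbf 1_{\{k_i\}}$. At most $s$ indices lie outside $B=\bigcup_iB_i$. Therefore $b=(-\frac12,\dots,-\frac12,1)'$ satisfies

$$
\|y-\hat Xb\|_T\le\|g_{\bar B}\|_2+\frac{\sqrt q}{2T}\le\tau\sqrt s+\frac{\sqrt q}{2T}\to0 .
$$

Its penalty is of order $q\mu_2\lesssim\sqrt{T\log T}/s\to0$. The minimum of the second-step objective thus tends to zero, which forces $\|y-\hat X\hat\beta\|_T\to_{\mathrm P}0$. Since $\|y-X^\star\beta^\star\|_T=1$, the claim follows.

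**Part (b).** Put $p=\bar p=3$ and $\alpha=1/\log T$. Then $h:=\sqrt{\mu_2/\mu_1}\to0$. All first-step coefficient vectors will be supported on the first three coordinates, and we display only these. With $f=(1,1,0)'$, set

$$
\pi_1^\star=(2,1,0)',\qquad\pi_2^\star=(1,1,1)',\qquad\pi_3^\star=\pi_2^\star+hf,\qquad\beta^\star=(1,0,0)' .
$$

The three vectors $\pi_j^\star$ are linearly independent, and the second-step loadings tend to $\sqrt5,\sqrt3,\sqrt3$. Proposition 1 gives (2.4) and (2.5).

By (A.4), $\hat\pi_3=\hat\pi_2+hf$. Hence, for every $\delta$,

$$
\sum_j\delta_j\hat\pi_j=G\,(\delta_1,\ \delta_2+\delta_3,\ h\delta_3)',\qquad G=(\hat\pi_1,\hat\pi_2,f).
$$

The matrix $G$ converges to an invertible matrix. Thus $\|\hat X\delta\|_T\gtrsim|\delta_1|$, which is the restricted eigenvalue condition for $\hat X$.

Now let $\delta=\hat\beta-\beta^0$, and let $r$ consist of the first three coordinates of $Z'(y-\hat X\hat\beta)/T$. Each $g_l$ has mean zero and variance $1/T$, so (A.4) gives

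$$
r=\tau f-G\,(\delta_1,\ \delta_2+\delta_3,\ h\delta_3)'+O_{\mathrm P}(T^{-1/2}).
\tag{A.5}
$$

The first-order conditions of the second step give $|\hat\pi_j'r|\le c\mu_2\|\hat\pi_j\|_2$ for $j=1,2,3$. Since $hf=\hat\pi_3-\hat\pi_2$, it follows that $\|G'r\|_2\lesssim\mu_2/h=h\mu_1$. Hence $r=o_{\mathrm P}(\tau)$.

Multiply (A.5) by $G^{-1}$ and use $G^{-1}f=(0,0,1)'$. The third coordinate gives $h\delta_3=\tau(1+o_{\mathrm P}(1))$. Thus $\|\delta\|_1/\rho$ is at least of order $1/h$ w.p.a.1, and $1/h\to\infty$. ∎
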